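# A Larger Achievable Rate Region for Multiple-Access Relay Channels with a Common Message, and Capacity Theorems for Some Special Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give an achievable rate region for the two-sender discrete memoryless multiple-access relay channel (MARC) with a common message and two private messages. Each sender chooses the codeword it shares with the relay to match the common codeword of the next block. The region contains the decode-and-forward and noisy network coding regions. It also contains a corrected form of the region of Osmani-Bojd, Sahebalam and Hodtani, whose printed form is not achievable. When sender 2 has no private message and its input is read without noise by the relay, by the destination, or in part by each, we obtain the capacity region of every degraded, semi-deterministic or orthogonal-component MARC. On explicit degraded channels, the new region exceeds the superposition of partial decode-and-forward and noisy network coding, and all its product-channel extensions, by a factor approaching two. For degraded channels with only one private message, no larger factor is possible.

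## I. INTRODUCTION

The relay channel goes back to van der Meulen [1]. Its basic strategies, decode-and-forward (DF) and compress-and-forward, are due to Cover and El Gamal [2]. In the MARC [3], several senders share one relay, and both strategies were extended to it in [4], [5]. Noisy network coding [6] improves on compress-and-forward, and Hou and Kramer [7] gave it a DF option. Lattice strategies for Gaussian channels appear in [8], and capacity regions for special models in [9], [10]. These works treat senders with independent messages. Osmani-Bojd, Sahebalam and Hodtani [11] added a common message, as in Slepian and Wolf [12], and proposed a partial DF region.

### A. Motivation and Contributions

In the DF schemes above, a sender and the relay correlate their inputs by superposing them on a codeword known to both. A common message allows more. Sender 1 knows in advance the common codeword that sender 2 will use, so it can steer the relay to an input that matches this codeword. Steering costs private rate, but it also conveys information about the common message, and the total rate recovers the cost.

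We prove the following.

1. Theorem 1 gives an achievable region $\mathcal R$ for every two-sender discrete memoryless MARC with three messages. Without steering it reduces to a region $\mathcal R_{\rm sup}$ that combines partial DF and noisy network coding by superposition. Already $\mathcal R_{\rm sup}$ contains the DF region, the noisy network coding region and a corrected form of the region of [11].
2. Theorem 2 shows that $\mathcal R$ is optimal for degraded, semi-deterministic and orthogonal-component channels, provided $R_2=0$ and sender 2 is noiseless in the sense of Section II-E. The cut-set bound can be far from tight on such channels.
3. Theorem 3 shows that, for degraded channels with $R_2=0$, the supremum of the multiplicative gain over $\mathcal R_{\rm sup}$ is exactly two.

We claim no gain when $R_0=0$, and we make no comparison with lattice strategies.

The closest earlier idea is the look-ahead covering of Gattegno, Permuter, Shamai and Özgür [13], which correlates a relay with a future channel state; see also [14]. Their state is i.i.d. and known to the destination. Here the covered sequence carries a message, and two senders cover it separately. Also close are the correlated codebooks for diamond networks [15], [16] and distributed decode-forward [17], [18], in which one source knows all the messages. The covering steps themselves are of the Marton, Gelfand–Pinsker and Berger–Tung types [19].

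### B. Paper Organization

Section II gives the model and the earlier regions. Section III states and proves the main theorem, and Section IV derives its consequences. Section V concludes.

## II. PRELIMINARIES

### A. Notation

Alphabets are finite and logarithms are binary. Typicality is as in [19], and we ignore the rounding of codebook sizes.

We write $X=(X_0,X_1,X_2)$, and likewise $U$ and $V$. Here $X_1,X_2$ are the senders' inputs and the other components are auxiliary. For $\mathcal S\subseteq\{0,1,2\}$, put $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$, $R(\mathcal S)=\sum_{k\in\mathcal S}R_k$ and $\mathcal S^c=\{0,1,2\}\setminus\mathcal S$. Let
$$\mathbb S=\big\{\{1\},\{2\},\{1,2\},\{0,1,2\}\big\}.$$
Whenever we choose auxiliary variables, those not mentioned are constant.

### B. The Slepian–Wolf Region

The capacity region of a multiple-access channel with a common message [12] is the union over $p(x_0)p(x_1|x_0)p(x_2|x_0)$ of the sets
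$$R(\mathcal S)\le I(X_{\mathcal S};Y|X_{\mathcal S^c}),\qquad \mathcal S\in\mathbb S.\tag{1}$$

### C. Multiple-Access Relay Channel

The channel is $p(y_R,y_D|x_1,x_2,x_R)$. The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. Sender $k$ encodes $(W_0,W_k)$. The relay input $X_{R,i}$ is a function of $Y_R^{i-1}$, and the destination decodes all three messages from $Y_D^n$.

The capacity region $\mathcal C$ is the closure of the set of triples achievable with vanishing average error. For a region $\mathcal A$, let
$$\mathcal A^{\rm d}=\{(R_0,R_1):(R_0,R_1,0)\in\mathcal A\}.$$
This is the case of *degraded message sets*.

### D. Earlier Achievable Rate Regions

Let $R_0=0$, let $V_0$ be a time-sharing variable, and let $\mathcal S$ range over the nonempty subsets of $\{1,2\}$. The DF region [4], [5] is given by
$$R(\mathcal S)\le\min\{I(X_{\mathcal S};Y_R|V,X_{\mathcal S^c},X_R),\ I(X_{\mathcal S},X_R;Y_D|V_{\mathcal S^c},X_{\mathcal S^c})\}\tag{2}$$
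for $p(v_0)p(v_1,x_1|v_0)p(v_2,x_2|v_0)p(x_R|v)$. The noisy network coding region [6] is given by
$$\begin{aligned}R(\mathcal S)\le\min\{&I(X_{\mathcal S};\hat Y,Y_D|V_0,X_{\mathcal S^c},X_R),\\&I(X_{\mathcal S},X_R;Y_D|V_0,X_{\mathcal S^c})-I(\hat Y;Y_R|V_0,X,X_R,Y_D)\}\end{aligned}\tag{3}$$
for inputs that are independent given $V_0$ and a test channel $p(\hat y|v_0,x_R,y_R)$.

The main theorem of [11] asserts that a triple is achievable if, for all $\mathcal S\in\mathbb S$,
$$\begin{aligned}R(\mathcal S)\le\min\{&I(U_{\mathcal S};Y_R|U_{\mathcal S^c},X_R)+I(X_{\mathcal S};Y_D|U,X_{\mathcal S^c},X_R),\\&I(U_{\mathcal S},X_{\mathcal S};Y_D|U_{\mathcal S^c},X_{\mathcal S^c},X_R)+I(X_R;Y_D)\}\end{aligned}\tag{4}$$
under some $p(x_R,u_0)\prod_{k=1}^2p(u_k,x_k|u_0,x_R)$.

This statement needs a correction. Take the binary channel $Y_R=X_1$, $Y_D=X_2$, and let $U_1=X_1$ and $X_2=X_R$ be two independent uniform bits. Then (4) admits $(0,1,0)$, although $Y_D^n$ is independent of $W_1$ under every code. The cause is that each sender superposes on a relay codeword that depends on the other sender's message. The remedy, as in (2), is to give each message its own cooperation variable $V_k$.

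### E. Special Classes of Multiple-Access Relay Channel

We use three classes considered in [11].

1. *Degraded:* $p(y_R,y_D|x_1,x_2,x_R)=p(y_R|x_1,x_2,x_R)p(y_D|x_R,y_R)$.
2. *Semi-deterministic:* $Y_R$ is a function of $(X_1,X_2,X_R)$. Unlike [11], we do not assume that each sender knows the other's message.
3. *Orthogonal components:* $X_k=(X_{Rk},X_{Dk})$ for $k=1,2$, and the channel is $p(y_R|x_{R1},x_{R2},x_R)\,p(y_D|x_{D1},x_{D2},x_R)$.

We say that *sender 2 is noiseless* if there are maps $a,\phi,\psi$ such that
$$a(x_2)=\phi(x_R,y_R),\qquad x_2=\psi(a(x_2),y_D)$$
whenever $p(y_R,y_D|x_1,x_2,x_R)>0$. Thus the relay reads the part $A=a(X_2)$, and the destination reads the rest. Either part may be empty.

## III. MAIN THEOREM

Consider distributions of the form
$$\begin{aligned}&p(v_0,u_0,x_0)\prod_{k=1}^2p(v_k,u_k,x_k|v_0,u_0,x_0)\\&\qquad\times p(x_R|v)\,p(y_R,y_D|x_1,x_2,x_R)\,p(\hat y|v,u,x_R,y_R).\end{aligned}\tag{5}$$
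Put $\Lambda_0=0$ and
$$\begin{aligned}\Lambda_k&=I(V_k;U_0,X_0|V_0)+I(U_k;X_0|V_0,U_0,V_k),\qquad k=1,2,\\ \Delta&=I(\hat Y;Y_R|V,U,X,X_R,Y_D).\end{aligned}$$
If $0\notin\mathcal S$, put
$$\Gamma_{\mathcal S,\mathcal T}=0,\qquad \Pi_{\mathcal S}=I(V_{\mathcal S};U_0,X_0|V_{\mathcal S^c})+I(U_{\mathcal S};X_0|V,U_{\mathcal S^c}).$$
If $\mathcal S=\{0,1,2\}$, put
$$\Gamma_{\mathcal S,\mathcal T}=I(X_0;V_{\mathcal T^c},U_{\mathcal T^c}|V_0,U_0),\qquad \Pi_{\mathcal S}=\Gamma_{\mathcal S,\emptyset}.$$

**Theorem 1.** Fix a distribution (5). Suppose there are numbers $0\le r_k\le R_k$, $k=0,1,2$, such that for all $\mathcal S\in\mathbb S$ and all $\mathcal T\in\mathbb S\cup\{\emptyset\}$ with $\mathcal T\subseteq\mathcal S$,
$$r(\mathcal S)\le I(U_{\mathcal S};Y_R|V,U_{\mathcal S^c},X_R)-\Pi_{\mathcal S},\tag{6a}$$
$$R(\mathcal S)-r(\mathcal S)\le I(X_{\mathcal S};\hat Y,Y_D|V,U,X_{\mathcal S^c},X_R)+\Gamma_{\mathcal S,\emptyset},\tag{6b}$$
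$$R(\mathcal S)-r(\mathcal S\setminus\mathcal T)\le I(X_{\mathcal S},X_R;Y_D|V_{\mathcal T^c},U_{\mathcal T^c},X_{\mathcal S^c})+\Gamma_{\mathcal S,\mathcal T}-\Delta.\tag{6c}$$
Suppose also that the right side of (6a) is positive whenever $\Lambda(\mathcal S)>0$. Then $(R_0,R_1,R_2)\in\mathcal C$.

Let $\mathcal R$ be the closure of the set of all these triples. Let $\mathcal R_{\rm sup}$ be the closure of those obtained with $\Lambda_1=\Lambda_2=0$. In that case every $\Pi$ and $\Gamma$ vanishes, and the senders use plain superposition coding.

The relay decodes a part of $W_k$ of rate $r_k$. Note that $\Pi$ and $\Gamma$ cancel when (6a) and (6b) are added for the total rate.

### A. Proof of the Theorem

We first make two reductions. The first is that we may assume
$$\Delta\le I(X_R;Y_D|V,U,X),\tag{7}$$
which is (6c) for $\mathcal S=\mathcal T=\emptyset$. If (7) fails, then (6c) with $\mathcal T=\emptyset$ gives
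$$R(\mathcal S)-r(\mathcal S)-\Gamma_{\mathcal S,\emptyset}\le I(X_{\mathcal S};Y_D|V,U,X_{\mathcal S^c})\le I(X_{\mathcal S};Y_D|V,U,X_{\mathcal S^c},X_R).$$
The last step holds because $X_R$ is independent of $(U,X)$ given $V$. Hence (6) remains true with $\hat Y$ constant, and then (7) holds. This reduction is familiar from compress-and-forward [7], [20].

Second, shrink all $R_k$ and $r_k$ by a common factor arbitrarily close to one. For all small $\eta>0$, (6a) then holds with slack greater than $3\eta$ whenever $r(\mathcal S)+\Lambda(\mathcal S)>0$.

For covering we use the likelihood encoder [21], in the following form.

**Lemma 1.** Fix $p(g,f,z)$, and let $(G^n,F^n)$ be i.i.d. according to $p(g,f)$. Consider two experiments.

- Draw $Z^n(1),\dots,Z^n(M)$ independently from $\prod p(z|g)$. Select $\ell$ with probability proportional to $\lambda_\ell=p(Z^n(\ell)|G^n,F^n)/p(Z^n(\ell)|G^n)$, or uniformly if all $\lambda_\ell$ vanish.
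- Select $\ell$ uniformly. Draw $Z^n(\ell)$ from $\prod p(z|g,f)$, and draw the other words as before.

If $M=2^{nL}$ with $L>I(Z;F|G)$, the total variation distance between the two joint laws tends to zero. If $I(Z;F|G)=0$, the laws are equal.

*Proof.* Let $\bar\lambda=M^{-1}\sum_\ell\lambda_\ell$. Relative to the law of the sequences in the first experiment, the two laws have densities $\lambda_\ell/(M\bar\lambda)$ and $\lambda_\ell/M$. Their $L^1$ distance is therefore $E|\bar\lambda-1|$.

Choose $L'$ with $I(Z;F|G)<L'<L$. The terms with $\lambda_\ell>2^{nL'}$ contribute $o(1)$ to $E\bar\lambda$, by the law of large numbers under $p(g,f,z)$. Given $(G^n,F^n)$, the rest of $\bar\lambda$ has variance at most $2^{nL'}/M\to0$. Since $E[\bar\lambda|G^n,F^n]=1$, the claim follows. ∎

*Random codebook generation:* Let $L_k=\Lambda_k+\eta$ if $\Lambda_k>0$, and $L_k=0$ otherwise. Let $\hat\Lambda=I(\hat Y;Y_R|V,U,X_R)$. For $b=0,\dots,B+1$ we use the following indices:

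- message parts $m_{k,b}$ of rate $r_k$ and $w_{k,b}$ of rate $R_k-r_k$;
- covering indices $\ell_{k,b}$ of rate $L_k$, and pairs $j_{k,b}=(m_{k,b},\ell_{k,b})$;
- a compression index $t_b$ of rate $\hat\Lambda+\eta$.

The message parts are independent and uniform. Those with $2\le b\le B$ are the *data*. The remaining parts, the index $t_0$ and all selection randomness are public and belong to the random code.

Generate independent codebooks of length $n$ for blocks $1,\dots,B+1$, as in Table I. There is one codeword for each label. It is drawn letter by letter from its conditional distribution under (5), given its parent codewords. Only blocks $1,\dots,B$ are transmitted.

TABLE I: The codebook of block $b$. Here $i_k=j_{k,b-1}$, $j_k=j_{k,b}$ and $w_k=w_{k,b}$.

| Variable $Z$ | Label | Parents ${\rm pa}(Z)$ |
|---|---|---|
| $V_0$ | $i_0$ | none |
| $U_0$ | $i_0,j_0$ | $V_0$ |
| $X_0$ | $i_0,j_0,w_0$ | $V_0,U_0$ |
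| $V_k$, $k=1,2$ | $i_0,i_k$ | $V_0$ |
| $U_k$, $k=1,2$ | $i_0,j_0,i_k,j_k$ | $V_0,U_0,V_k$ |
| $X_k$, $k=1,2$ | $i_0,j_0,w_0,i_k,j_k,w_k$ | $V_0,U_0,X_0,V_k,U_k$ |
| $X_R$ | $i_0,i_1,i_2,t_{b-1}$ | $V$ |
| $\hat Y$ | $i_0,i_1,i_2,j_0,j_1,j_2,t_{b-1},t_b$ | $V,U,X_R$ |

*Encoding:* Write $j_b=(j_{0,b},j_{1,b},j_{2,b})$ for the triple of block $b$.

1) *Source terminals.* Both senders know the true codewords $V_0,U_0,X_0$ of every block in advance. Once $j_{k,b-1}$ is fixed, each value of $\ell_{k,b}$ names a word $U_k$ in block $b$ and a word $V_k$ in block $b+1$. For $b=1,\dots,B$, sender $k$ selects $\ell_{k,b}$ as in the first experiment of Lemma 1, with
$$Z=(U_k,V_k'),\qquad G=(V_0,U_0,V_k,V_0'),\qquad F=(X_0,U_0',X_0').$$
Primes denote an independent copy, representing block $b+1$. Thus $I(Z;F|G)=\Lambda_k$. The initial index $\ell_{k,0}$ is selected in the same way, using only the primed variables. In block $b$ the sender transmits its word $X_k$.

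2) *Relay terminal.* The relay computes the initial triple from public information. In block $b$ it sends the word $X_R$ labelled by $(j_{b-1},t_{b-1})$. It then seeks the unique $j_b$ for which $(V,U,X_R,Y_R)$ is typical in block $b$ and $V$ is typical in block $b+1$. Finally it selects $t_b$ by the rule of Lemma 1, with $Z=\hat Y$, $G=(V,U,X_R)$ and $F=Y_R$.

3) *Sink terminal.* A *path* is a value of all the indices in the labels of blocks $1,\dots,B$. The destination lists every path for which $(V,U,X,X_R,\hat Y,Y_D)$ is typical in all $B$ blocks. An outer code, given at the end of the proof, extracts the messages from the list.

*Decoding and error analysis:* We keep $B$ fixed and let $n\to\infty$. It suffices to analyze the system in which the relay is given the true $j_b$ after each decision, because the two systems agree until the relay first errs.

*Step 1: an ideal law.* Generate the experiment in the following order. First draw the messages and the common codewords. Next draw each sender's candidates and make its selections, in increasing order of $b$. Then, block by block, draw the channel inputs, the outputs and the compression candidates, and select $t_b$. Draw all unused codewords last.

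At each selection the candidates are independent of the past given $G^n$. We may therefore replace the selections, one at a time and in this order, by the second experiment of Lemma 1. There are at most $3(B+1)$ selections, so the law changes by $o(1)$ in total variation.

Under the resulting *ideal law*, conditionally on the true indices:

- the blocks are independent;
- in each block, the true codewords and outputs are i.i.d. according to (5), where only $V$ matters in block $B+1$;
- given these, all other codewords are generated as in Table I.

From now on we work under this law. The true indices pass all tests with probability tending to one.

*Step 2: false labels.* Consider a typicality test in one block. It involves a set $\mathcal N$ of variables from Table I and an output $Y$, possibly absent. Let $\mathcal E\subseteq\mathcal N$ consist of variables with false labels, and suppose it contains all children in $\mathcal N$ of its members. We claim that the test is passed with probability at most $2^{-n(D(\mathcal E)-\eta/2)}$, where
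$$D(\mathcal E)=\sum_{Z\in\mathcal E}H(Z|{\rm pa}(Z))-H(\mathcal E\,|\,\mathcal N\setminus\mathcal E,Y),\tag{8}$$
provided the typicality parameter is small enough.

Suppose first that $\mathcal E$ is the set of all variables with false labels. The sum in (8) is then the exponent of the probability of each typical value of $\mathcal E$, and the last term is the exponent of the number of such values. This proves the claim in that case.

A smaller $\mathcal E$ can be enlarged to the full set one variable at a time, children before parents. Adding $Z$ changes $D$ by
$$H(Z|{\rm pa}(Z))-H(Z\,|\,\mathcal N\setminus(\mathcal E\cup\{Z\}),Y)\ge0.$$
So the claim holds in general.

To evaluate (8), note that for $k=1,2$,
$$H(V_k|V_0)+H(U_k|V_0,U_0,V_k)=\Lambda_k+H(V_k,U_k|V_0,U_0,X_0).$$
The two senders' variables are independent given $(V_0,U_0,X_0)$. The chain rule therefore gives
$$\sum_{Z\in(V_{\mathcal S},U_{\mathcal S})}H(Z|{\rm pa}(Z))=\Lambda(\mathcal S)-\Pi_{\mathcal S}+H(V_{\mathcal S}|V_{\mathcal S^c})+H(U_{\mathcal S}|V,U_{\mathcal S^c}),\tag{9}$$
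$$\sum_{Z\in(V_{\mathcal T},U_{\mathcal T},X_{\mathcal S})}H(Z|{\rm pa}(Z))=\Lambda(\mathcal T)+\Gamma_{\mathcal S,\mathcal T}+H(V_{\mathcal T},U_{\mathcal T},X_{\mathcal S}|V_{\mathcal T^c},U_{\mathcal T^c},X_{\mathcal S^c}).\tag{10}$$

*Step 3: the relay.* For a false $j_b$, let $\mathcal S=\{0,1,2\}$ if $j_{0,b}$ is false. Otherwise let $\mathcal S$ be the set of false components. There are at most $2^{n(r(\mathcal S)+\Lambda(\mathcal S)+2\eta)}$ such triples, and there are none if $r(\mathcal S)+\Lambda(\mathcal S)=0$.

Apply (8) to $U_{\mathcal S}$ in block $b$ and to $V_{\mathcal S}$ in block $b+1$. By (9), the two values of $D$ add up to $\Lambda(\mathcal S)$ plus the right side of (6a). The slack in (6a) exceeds $3\eta$, so the relay's error probability tends to zero.

*Step 4: the size of the list.* Fix a pattern specifying which indices of a path are false. There are at most $2^{7(B+1)}$ patterns. Charge the indices $j_{b-1}$, $t_{b-1}$ and $w_{0,b},w_{1,b},w_{2,b}$ to block $b$. Define two sets for this block:

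- $\mathcal T=\{0,1,2\}$ if $j_{0,b-1}$ is false, and otherwise $\mathcal T=\{k:j_{k,b-1}\text{ is false}\}$;
- $\mathcal S=\{0,1,2\}$ if $j_{0,b-1}$ or $w_{0,b}$ is false, and otherwise $\mathcal S=\mathcal T\cup\{k:w_{k,b}\text{ is false}\}$.

Suppose $\mathcal T=\emptyset$ and $t_{b-1}$ is true. The charged indices then have at most $2^{n(R(\mathcal S)-r(\mathcal S))}$ values. Take $\mathcal E=X_{\mathcal S}$. By (10), $D(\mathcal E)$ is the right side of (6b), or zero if $\mathcal S$ is empty.

In every other case, the charged indices have at most
$$2^{n(R(\mathcal S)-r(\mathcal S\setminus\mathcal T)+\Lambda(\mathcal T)+\hat\Lambda+3\eta)}$$
values. Take $\mathcal E=(V_{\mathcal T},U_{\mathcal T},X_{\mathcal S},X_R,\hat Y)$. From (5),
$$H(X_R|V)=H(X_R|V,U,X),\qquad H(\hat Y|V,U,X_R)-H(\hat Y|V,U,X,X_R,Y_D)=\hat\Lambda-\Delta.$$
With (10), these show that $D(\mathcal E)$ is $\Lambda(\mathcal T)+\hat\Lambda$ plus the right side of (6c).

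By (6b), (6c) and (7), in both cases the number of values times the probability bound is at most $2^{4n\eta}$. The uncharged indices $(j_B,t_B)$ have $2^{nc}$ values, where $c$ does not depend on $B$. Since the blocks are independent, the expected list size is at most $2^{7(B+1)}2^{n(c+4B\eta)}$.

Hence, with probability tending to one, the list contains the true path and has at most $2^{n(c+4B\eta+1)}$ members. By Steps 1 and 3, the same is true in the actual system.

*Step 5: the outer code.* Let $W_k$ take $\max\{1,2^{n((B-1)R_k-c-4B\eta-2)}\}$ values. Assign to each value an independent uniform data string $(m_{k,b},w_{k,b})_{b=2}^B$. The transmitted data are then independent and uniform, as assumed above.

The strings of the false values of $W_k$ are independent of the list. When the list obeys the bound of Step 4, the probability that one of them occurs in it is at most $2^{-n}$. So the destination recovers all three messages, and some deterministic code has vanishing error. As $B\to\infty$, the rates tend to $(R_k-4\eta)^+$. Letting $\eta\to0$ proves the theorem. ∎

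## IV. THE RESULTS OF THE THEOREM

### A. The Earlier Regions

Each of the following choices has $\Lambda_1=\Lambda_2=0$, so the resulting region lies in $\mathcal R_{\rm sup}$.

1. Keeping only $X_0$, with $X_R$ constant and all $r_k=0$, gives (1).
2. Keeping $V$, with $U_k=X_k$ and $r_k=R_k$ for $k=1,2$, gives (2).
3. Keeping $V_0$ and $\hat Y$, with all $r_k=0$, gives (3).
4. With one sender, keeping $U_1$ and setting $V_1=X_R$ gives the partial DF rate of [2].
5. Keep $V$ and $U$, with $V_1,V_2,U_0$ independent given $V_0$, and set $r_0=R_0$. Then (6a) and (6b) are conditions (13)–(19) of [11] with $(V,X_R)$ in place of $X_R$, and (6c) replaces their conditions (20)–(23). This is the corrected form of (4).

### B. Capacity Regions of Some Special Classes

Let $\mathcal K$ be the set of nonnegative pairs that satisfy, for some $p(q,x_1,x_2,x_R)$,
$$R_1\le I(X_1;Y_R,Y_D|Q,X_2,X_R)-I(X_2;X_R|Q),\tag{11a}$$
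$$R_1\le I(X_1,X_R;Y_D|Q,X_2),\tag{11b}$$
$$R_0+R_1\le I(X_1,X_2;Y_R,Y_D|Q,X_R),\tag{11c}$$
$$R_0+R_1\le I(X_1,X_2,X_R;Y_D).\tag{11d}$$
Let $\mathcal K_0$ be the subset obtained with $I(X_2;X_R|Q)=0$. Both sets are convex, since $Q$ can absorb time sharing. By Carathéodory's theorem, $|\mathcal Q|\le|\mathcal X_1||\mathcal X_2||\mathcal X_R|+3$ suffices, so both are closed.

Taking $Q$ constant and deleting the negative term in (11a) gives the cut-set bound on $\mathcal C^{\rm d}$. The negative term is the counterpart of the state-description cost in [13], but it is absent from (11c).

**Theorem 2.** Suppose sender 2 is noiseless, and the MARC is degraded, is semi-deterministic, or has orthogonal components. Then $\mathcal C^{\rm d}=\mathcal R^{\rm d}=\mathcal K$.

*Proof.* Let $\kappa$ and $\gamma$ be the right sides of (11a) and (11b). Since $(X_R,Y_R,Y_D)$ determines $X_2$,
$$I(X_1,X_2;Y_R,Y_D|Q,X_R)=\kappa+H(X_2|Q).\tag{12}$$

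*Converse.* Fix the best value of $W_2$, so that $X_2^n$ is a function of $W_0$. Put $Y=(Y_R,Y_D)$. As for cribbing encoders [22], let $Q_i=X_2^{i-1}$. The pair $(Q_i,X_{R,i})$ is a function of $Y^{i-1}$, so
$$I(W_0,W_1;Y^n)\le\sum_iI(X_{1,i},X_{2,i};Y_i|Q_i,X_{R,i}).$$
The sequence $X_2^n$ is a function of $W_0$ and also a function of $Y^n$. Hence $I(W_0;Y^n)\ge H(X_2^n)=\sum_iH(X_{2,i}|Q_i)$, and subtraction gives
$$I(W_1;Y^n|W_0)\le\sum_i\big[I(X_{1,i},X_{2,i};Y_i|Q_i,X_{R,i})-H(X_{2,i}|Q_i)\big].$$
Memorylessness also gives
$$I(W_1;Y_D^n|W_0)\le\sum_iI(X_{1,i},X_{R,i};Y_{D,i}|Q_i,X_{2,i}),$$
$$I(W_0,W_1;Y_D^n)\le\sum_iI(X_{1,i},X_{2,i},X_{R,i};Y_{D,i}).$$
Include a uniform time index in $Q$. Fano's inequality and (12) now yield (11).

*Achievability.* Fix a pair satisfying (11). Put $h_1=H(A|Q)$ and $h_2=H(X_2|Q,A)$. By (12),
$$R_1\le\min\{\kappa,\gamma\},\qquad R_0+R_1\le\kappa+h_1+h_2.$$
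For a function $J$ of the three inputs, define
$$\begin{aligned}\alpha&=I(J;Y_R|Q,A,X_R)-I(J;X_2|Q,A,X_R)-I(X_2;X_R|Q),\\ \beta&=I(X_1;Y_D|Q,J,X_2,X_R).\end{aligned}$$
Then $\beta\le\gamma$. In each class we arrange that
$$\alpha+\beta\ge\kappa.\tag{13}$$
The choices of $J$ are those used for one sender in [2], [23], [24].

1) *Degraded channels.* Take $J=X_1$. Degradedness gives $H(X_2|X_R,Y_R)=H(X_2|X_R,Y_R,Y_D)=0$. So the first two terms of $\alpha$ combine to $I(X_1;Y_R|Q,X_2,X_R)$, and $\alpha=\kappa$.

2) *Semi-deterministic channels.* Take $J=Y_R$. The first two terms of $\alpha$ combine to $H(Y_R|Q,X_2,X_R)$, and $\alpha+\beta=\kappa$.

3) *Orthogonal components.* The law of $Y_R$ does not depend on $X_{D2}$, so $A$ is a function of $X_{R2}$. The law of $Y_D$ does not depend on $X_{R2}$, so this function is injective.

Redraw $X_{R1}$ from $p(x_{R1}|q,x_{R2},x_R)$, conditionally independently of the other inputs, and keep $\kappa$ at its original value. This does not change $\gamma$, $h_1$, $h_2$ or (11d). With $J=X_{R1}$,
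$$\alpha+\beta+I(X_2;X_R|Q)=I(X_{R1};Y_R|Q,X_{R2},X_R)+I(X_{D1};Y_D|Q,X_2,X_R).$$
The three mutual informations have the same values under the original law. Under that law the right side is at least $I(X_1;Y_R,Y_D|Q,X_2,X_R)$, because the outputs are independent given the inputs. This proves (13).

Now put $g=I(X_2;X_R,J|Q,A)\le h_2$. Since sender 2 is noiseless, the chain rule gives
$$I(A,J;Y_R|Q,X_R)=\alpha+h_1+g,\qquad I(X_1,X_2;Y_D|Q,A,J,X_R)=\beta+h_2-g.\tag{14}$$

*Case $\alpha>0$.* In Theorem 1 take
$$V_0=Q,\quad U_0=A,\quad X_0=X_2,\quad V_1=X_R,\quad U_1=J.$$
Then $\Lambda_2=0$ and $\Pi_{\{0,1,2\}}=g$. By (14), the system (6) reduces to (11d) and
$$\begin{aligned}r_1&\le\alpha,& r_0+r_1&\le\alpha+h_1,\\ R_1-r_1&\le\beta,& R_0+R_1-r_0-r_1&\le\beta+h_2,\\ R_1&\le\gamma,& R_0+R_1-r_0&\le\gamma+h_2.\end{aligned}$$
The positivity condition holds because $\alpha>0$.

Choose $r_1=(R_1-\beta)^+$ and $r_0=\min\{R_0,\alpha+h_1-r_1\}$. The left column and the first row then hold. If $r_0=R_0$, the two remaining inequalities follow from the left column. Otherwise $r_0+r_1=\alpha+h_1$, and (13) gives $R_0+R_1-r_0-r_1\le\beta+h_2$. Adding $r_1$ gives
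$$R_0+R_1-r_0\le\max\{\beta,R_1\}+h_2\le\gamma+h_2.$$

*Case $\alpha\le0$.* Here $R_1\le\beta$ by (13). Take $V_0=(Q,X_R)$, $U_0=(A,J)$, $X_0=X_2$ and $r_1=0$. Then $\Lambda_1=\Lambda_2=0$, and (6) reduces to (11d) and
$$r_0\le\alpha+h_1+g,\qquad R_1\le\beta,\qquad R_0+R_1-r_0\le\beta+h_2-g.$$
These hold for $r_0=\min\{R_0,\alpha+h_1+g\}$, by (13) and $g\le h_2$. ∎

### C. The Gain over Superposition Coding

We first identify $\mathcal R_{\rm sup}^{\rm d}$ for degraded channels. Sender 2 need not be noiseless here.

**Lemma 2.** For every degraded MARC, $\mathcal K\subseteq\mathcal R^{\rm d}$ and $\mathcal R_{\rm sup}^{\rm d}=\mathcal K_0$.

*Proof.* Take $V_0=Q$, $U_0=X_0=X_2$, $V_1=X_R$, $U_1=X_1$ and $r_k=R_k$. Then (6) becomes (11), with $\Lambda_1=I(X_2;X_R|Q)$ and $\Lambda_2=0$. This shows that $\mathcal K_0\subseteq\mathcal R_{\rm sup}^{\rm d}$, and that points of $\mathcal K$ with $R_1>0$ lie in $\mathcal R^{\rm d}$. A point of $\mathcal K$ with $R_1=0$ lies in $\mathcal K_0$, as we see by replacing $Q$ with $(Q,X_R)$.

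Conversely, let (6) hold with $\Lambda_1=\Lambda_2=0$, and put $Q=(V_0,V_2)$. Given $V_0$, the variable $V_1$ is independent of $(V_2,X_2)$. Hence $I(X_2;X_R|Q)=0$.

By degradedness, (6b) remains true with $Y_R$ in place of $(\hat Y,Y_D)$. Also, $U_1$ is independent of $(X_0,X_2)$ given $(V,U_0,U_2,X_R)$. Adding (6a) and (6b), first for $\{1\}$ and then for $\{0,1,2\}$, therefore gives
$$R_1\le I(X_1;Y_R|V,U_0,U_2,X_0,X_2,X_R),\qquad R_0+R_1\le I(X_1,X_2;Y_R|V,X_R).$$
Removing auxiliary variables from the conditioning can only increase these terms, so (11a) and (11c) follow. In the same way, (6c) with $\mathcal S=\mathcal T=\{1\}$ gives (11b), and (6c) with $\mathcal S=\mathcal T=\{0,1,2\}$ gives (11d). ∎

*A binary example.* Let all inputs be binary, with $Y_R=(X_1,X_2)$ and $Y_D=X_2+X_R\in\{0,1,2\}$. Let $h=\log3-2/3$, the binary entropy of $1/3$. Take $Q$ constant, $X_1$ uniform and independent of the other inputs, and $(X_2,X_R)$ doubly symmetric with crossover probability $1/3$. Then $(2/3,h)\in\mathcal K$.

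This point is not in $\mathcal K_0$. Indeed, (11d) forces $P(X_2\ne X_R)=1/3$, and (11b) then forces $X_2\oplus X_R$ to be independent of $(Q,X_2)$. If also $I(X_2;X_R|Q)=0$, then $X_2$ must be a function of $Q$, and (11c) gives $R_0+R_1\le1<\log 3$.

**Theorem 3.**

(a) For every degraded MARC, $\frac12\mathcal C^{\rm d}\subseteq\mathcal R_{\rm sup}^{\rm d}$.

(b) For every $\theta>1/2$ there are a degraded MARC with noiseless sender 2 and a point $P\in\mathcal R^{\rm d}$ such that $\theta P\notin\mathcal R_{\rm sup}^{\rm d}$. For every $m$, the point $m\theta P$ also lies outside $\mathcal R_{\rm sup}^{\rm d}$ of the $m$-fold product channel.

(c) Let the MARC be degraded, and let $P$ satisfy (11) under a law with $p(x_2,x_R|q)=p(x_2|q)p(x_R|q)>0$ everywhere. If the cut-set bound contains a point larger than $P$ in both coordinates, then so does $\mathcal R^{\rm d}$.

*Proof.* (a) Let $(R_0,R_1)$ satisfy the cut-set bound. Taking $Q=X_R$ shows that $(R_0,0)\in\mathcal K_0$, and taking $Q=X_2$ shows that $(0,R_1)\in\mathcal K_0$. The claim follows from convexity and Lemma 2.

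(b) Fix integers $d,s\ge2$, and let $\mathbb F$ be the field with $2^s$ elements. The input $X_2$ is a polynomial over $\mathbb F$ of degree less than $d$, and $X_R$ is a point of $\mathbb F^2$. The destination receives $(X_2,X_R)$ if the point lies on the graph of the polynomial, and an erasure otherwise. The relay receives $(Y_1,X_2)$, where $X_1\to Y_1$ is any channel of capacity $C$. This MARC is degraded, and sender 2 is noiseless.

Take $C=2s$ and $Q$ constant. Let $X_2$ be uniform, let $X_R$ be uniform on its graph, and let $X_1$ be independent and capacity-achieving. Then $I(X_2;X_R)=s$, and the right sides of (11) are $s$, $s$, $(d+1)s$ and $(d+1)s$. So $P=(ds,s)\in\mathcal R^{\rm d}$.

We next show that independent inputs $X_2$ and $X_R$ always satisfy
$$H(X_2)+d\,H(Y_D|X_2)\le ds+\rho,\qquad \rho=\log s+d\log(ds^2+2)+2d.\tag{15}$$
The counting is that of the Johnson bound. Call a point *light* if $X_R$ equals it with probability at most $1/(ds^2)$. At most $ds^2$ points are not light. Let $\mu_f$ be the total probability of the light points on the graph of $f$, and call $f$ *rich* if $\mu_f\ge2/s$.

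The graphs of two distinct polynomials share at most $d-1$ points. So $s$ rich polynomials would cover probability at least
$$2-\binom s2\frac{d-1}{ds^2}>1.$$
Hence fewer than $s$ polynomials are rich. With $\pi=P(X_2\text{ is rich})$, it follows that
$$H(X_2)\le\log s+(1-\pi)ds.$$
Given $X_2=f$, the output is an erasure, or names a point that is not light, or names one of at most $2^s$ light points. Thus $H(Y_D|X_2=f)\le\log(ds^2+2)+\mu_fs$. Averaging gives
$$H(Y_D|X_2)\le\log(ds^2+2)+2+\pi s.$$
The last two displays prove (15).

In $\mathcal K_0$, (11c) gives $R_0+R_1\le C+H(X_2|Q)$, and (11b) gives $R_1\le H(Y_D|Q,X_2)$. Applying (15) for each value of $Q$, we get
$$R_0+(d+1)R_1\le C+ds+\rho.\tag{16}$$
For the product channel,
$$H(X_2^m|Q)+d\,H(Y_D^m|Q,X_2^m)\le\sum_{i=1}^m\big[H(X_{2,i}|Q,X_2^{i-1})+d\,H(Y_{D,i}|Q,X_2^i)\big].$$
Here $X_{2,i}$ and $X_{R,i}$ are independent given $(Q,X_2^{i-1})$. So (16) holds for the rates per channel use, for every $m$.

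If $\theta P$ satisfies (16), then
$$\theta\le\frac{d+2+\rho/s}{2d+1}.$$
The right side tends to $1/2$ when $s\to\infty$ and then $d\to\infty$.

(c) Let $P^*$ be the larger point, and let $p^*$ be its input distribution in the cut-set bound. Replace $p(x_1,x_2,x_R|q)$ by
$$(1-\epsilon)\,p(x_1,x_2,x_R|q)+\epsilon\, p^*(x_1,x_2,x_R).$$
The four positive terms in (11) are concave in this conditional distribution. Hence $P+\epsilon(P^*-P)$ satisfies (11) without its negative term.

That term is at most the average divergence of the new law of $(X_2,X_R)$ given $Q$ from the old product law. Since the old law has full support, this divergence is $O(\epsilon^2)$. Therefore $P+\frac\epsilon2(P^*-P)\in\mathcal K$ for small $\epsilon>0$, and Lemma 2 applies. ∎

*The gap to the cut-set bound.* Take the channel of part (b) with $C=s$. The same input distribution puts $((d-1)s,s)$ in the cut-set bound. By Theorem 2, however, $R_1=s$ forces $I(X_2;X_R|Q)=0$ in (11a). Then (16) gives $R_0\le\rho$. So for fixed $d$, the cut-set bound allows a common rate linear in $s$ where the true common rate is $O(\log s)$.

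## V. CONCLUSION

A common message lets a sender correlate the relay with a codeword that the relay has not yet heard. The resulting region contains the superposition of partial DF and noisy network coding, and exceeds it by a factor approaching two on some degraded channels. With degraded message sets and a noiseless second sender, it is the capacity region of the degraded, semi-deterministic and orthogonal-component classes. We have not determined the capacity regions of these classes when the second sender is noisy or has a private message.

## REFERENCES

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, 1971.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[3] G. Kramer and A. J. van Wijngaarden, "On the white Gaussian multiple-access relay channel," *Proc. IEEE ISIT*, 2000.

[4] L. Sankaranarayanan, G. Kramer and N. B. Mandayam, "Capacity theorems for the multiple-access relay channel," *Proc. Allerton Conf.*, 2004.

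[5] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

[6] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[7] J. Hou and G. Kramer, "Short message noisy network coding with a decode-forward option," arXiv:1304.1692.

[8] M. El Soussi, A. Zaidi and L. Vandendorpe, "Compute-and-forward on a multiaccess relay channel: Coding and symmetric-rate optimization," arXiv:1209.4483.

[9] D. Gündüz, O. Simeone, A. J. Goldsmith, H. V. Poor and S. Shamai, "Multiple multicasts with the help of a relay," *IEEE Trans. Inf. Theory*, 2010.

[10] R. Tandon and H. V. Poor, "On the capacity region of multiple-access relay channels," *Proc. CISS*, 2011.

[11] M. Osmani-Bojd, A. Sahebalam and G. A. Hodtani, "A general achievable rate region for multiple-access relay channels and some certain capacity theorems," arXiv:1108.3365.

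[12] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, 1973.

[13] I. B. Gattegno, H. H. Permuter, S. Shamai and A. Özgür, "Cooperative binning for semi-deterministic channels with non-causal state information," arXiv:1703.08099.

[14] O. Gossner, P. Hernández and A. Neyman, "Optimal use of communication resources," *Econometrica*, 2006.

[15] D. Traskov and G. Kramer, "Reliable communication in networks with multi-access interference," *Proc. IEEE ITW*, 2007.

[16] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," arXiv:1510.00994.

[17] S. H. Lim, K. T. Kim and Y.-H. Kim, "Distributed decode-forward for relay networks," *IEEE Trans. Inf. Theory*, 2017.

[18] S.-H. Lee and S.-Y. Chung, "Noisy network coding with partial DF," arXiv:1505.05435.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

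[20] X. Wu and L.-L. Xie, "On the optimal compressions in the compress-and-forward relay schemes," *IEEE Trans. Inf. Theory*, 2013.

[21] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[22] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, 1985.

[23] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, 1982.

[24] A. El Gamal and S. Zahedi, "Capacity of a class of relay channels with orthogonal components," *IEEE Trans. Inf. Theory*, 2005.
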